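# Asymptotically Exact Generalization Bounds from Ensemble Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does robustness on the training set reveal about generalization? Existing robustness bounds add to a sensitivity term a remainder that depends on a partition of the sample space, and the best known remainders are tight only up to constant factors. We allow arbitrary, overlapping perturbation sets, such as the balls used in adversarial training. The smallest possible remainder is then a number $\Gamma$ that depends on the unknown distribution. Our main result is that the training set determines $\Gamma$ up to an error that vanishes uniformly over all sample spaces, perturbation sets and distributions. This gives a fully empirical bound for ensemble robust algorithms whose remainder asymptotically matches the best one available to someone who knows the distribution. For partitions, we recover $\Gamma$ within a factor $1+O(1/\sqrt{\ln n})$ plus a polynomially small term, and we prove that this rate is optimal.

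## 1 Introduction

A stochastic learning algorithm is *ensemble robust* if, on average over its internal randomness, its loss changes little when a training example is perturbed. Zahavy et al. (2016) introduced this notion to reconcile the good generalization of deep networks with the existence of adversarial examples. Their perturbations stay within the cells of a fixed partition. For sensitivity $\bar\epsilon$ and losses in $[0,M]$, their main theorem asserts that, with probability $1-\delta$,

$$|\mathcal L(h)-\ell_{\rm emp}(h)|\le\sqrt{\frac{nM\bar\epsilon+2M^2}{\delta n}}.\tag{1}$$

As stated, (1) is false. Take the uniform distribution on $2n$ points, each in its own cell. An algorithm with loss $0$ on the training points and $M$ elsewhere has $\bar\epsilon=0$, yet its gap is at least $M/2$. The proof of their Lemma 2 treats $h$ as independent of the sample. A correct bound needs a remainder that measures how well the perturbed training set represents the population.

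Several valid remainders are known, but they have two shortcomings. They lose at least a constant factor, which can decide whether a bound is informative. They also rely on a partition, whereas robustness is measured on overlapping balls. In high dimension, replacing balls by cells can cost exponentially many samples.

We address both shortcomings. For any system of perturbation sets, the exact remainder is a Hall deficiency $\Gamma$ between the sample and the population. It is a maximum over $2^n$ unions of sets of unknown probability, and even an independent second sample of size $n$ gives a plug-in estimate with constant bias. Nevertheless, $\Gamma$ can be estimated consistently from the training set, with no assumption on the geometry or the distribution (Theorem 1). The learner may train on all $n$ points. For partitions we determine the optimal accuracy (Theorems 2 and 3).

## 2 Related Works

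For a partition into $K$ cells, Xu and Mannor (2012) obtained the remainder $M\sqrt{(2K\ln2+2\ln(1/\delta))/n}$. Kawaguchi et al. (2022) replaced $K$, up to constants, by $T\ln(2K/\delta)$, where $T$ is the number of occupied cells. Than et al. (2024) kept that remainder and refined the sensitivity term. The sharpest empirical remainder known to us follows from Cohen et al. (2020). They bound the total variation error of the empirical distribution by $\frac1n\sum_k\sqrt{n_k}+3\sqrt{\ln(2/\delta)/(2n)}$, where the $n_k$ are the cell counts, and prove this tight within a constant factor. We reduce the factor to $1+o(1)$ and, with additive error $o(1)$, dispense with the partition.

The quantity $\Gamma$ is a transport cost of Lévy–Prokhorov type. The duality behind Proposition 1 is classical (Strassen, 1965), and Bennouna et al. (2022) study worst-case losses over the corresponding ambiguity sets, whose size they take as a parameter. Our contribution is to estimate the distance from the sample to the population. Two-sample transport bounds, as in Chuang et al. (2021), control such distances without being exact.

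For discrete distributions, Valiant and Valiant (2011), Wu and Yang (2016) and Jiao et al. (2018) estimate sums over symbols, including $\ell_1$ distances, by approximation and moment matching. Theorems 2 and 3 adapt their methods. With overlapping sets, $\Gamma$ is no longer a sum over symbols, and Theorem 1 needs a different argument. It combines:

- local approximation in bounded-degree graphs (Nguyen and Onak, 2008);
- smoothed Good–Toulmin extrapolation (Efron and Thisted, 1976; Orlitsky et al., 2016), used on sampled graphs by Klusowski and Wu (2020);
- graph containers (Kleitman and Winston, 1982), iterated over widely separated scales as in strong regularity (Alon et al., 2000).

## 3 Preliminaries

**Problem setup.** The training set $\mathbf s=(s_1,\dots,s_n)$, with $n\ge2$, is drawn i.i.d. from a distribution $\mu$ on a measurable space $\mathcal Z$. The loss is measurable with values in $[0,M]$, and

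$$\mathcal L(h)=\mathbb E_{z\sim\mu}\,\ell(h,z),\qquad \ell_{\rm emp}(h)=\frac1n\sum_i\ell(h,s_i).$$

The letters $c,C$ denote positive absolute constants that may change between lines. We write $\log^*n$ for the number of logarithms needed to bring $n$ down to at most $1$.

**Perturbation sets.** A perturbation system $B$ assigns to each $s$ a set $B(s)\ni s$, with $\{(s,z):z\in B(s)\}$ measurable. Put $B_i=B(s_i)$ and $B_I=\bigcup_{i\in I}B_i$. The adversarial training loss is

$$\ell_{\rm adv}(h)=\frac1n\sum_i\sup_{z\in B_i}\ell(h,z).$$

A finite or countable partition is the special case in which $B(s)$ is the cell of $s$. We then write $p_k$ for the cell probabilities and $n_k$ for the cell counts.

**Randomized algorithms.** An algorithm $\mathcal A$ returns a random hypothesis $\mathcal A_{\mathbf s}$. Expectation over its internal randomness is denoted by $\mathbb E_{\mathcal A}$.

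**Definition 1 (Ensemble robustness).** $\mathcal A$ is $(B,\bar\epsilon)$ ensemble robust if, for all $\mathbf s$, all $i$ and all $z\in B_i$,
$$\mathbb E_{\mathcal A}\,|\ell(\mathcal A_{\mathbf s},s_i)-\ell(\mathcal A_{\mathbf s},z)|\le\bar\epsilon.$$

Zahavy et al. put the maximum over $z$ inside the expectation, so their condition implies this one. Definition 1 allows every hypothesis to have its own adversarial example at every training point.

## 4 Exact Bounds for Ensemble Robustness

We first identify the best remainder when $\mu$ is known, and then estimate it. All proofs are in the supplementary material.

**Definition 2 (Deficiency).**
$$\Gamma=\Gamma(\mathbf s,\mu)=\max_{I\subseteq[n]}\Big(\frac{|I|}n-\mu(B_I)\Big)\in[0,1].$$

For a partition, $\Gamma=\sum_k(n_k/n-p_k)_+$.

**Proposition 1.** Fix $B$, $\mu$, $\mathbf s$ and $\delta\in(0,1)$.

(a) Every $h$ satisfies $\mathcal L(h)\le\ell_{\rm adv}(h)+M\Gamma$. Some $\{0,M\}$-valued loss function attains equality.

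(b) If $\mathcal A$ is $(B,\bar\epsilon)$ ensemble robust, then with probability at least $1-\delta$ over $h=\mathcal A_{\mathbf s}$,
$$|\mathcal L(h)-\ell_{\rm emp}(h)|\le M\Gamma+(1-\Gamma)\min\{M,\bar\epsilon/\delta\}.$$

(c) Suppose $B$ is a partition, and either $\bar\epsilon=0$ or points are $\mu$-null. Then some algorithm that is ensemble robust in the sense of Zahavy et al. attains equality in (b) with probability at least $\delta$.

So a remainder that is added to $\ell_{\rm adv}$ and is valid for all bounded losses must be at least $M\Gamma$, even if it may depend on $\mu$. Our main theorem reaches this limit without knowing $\mu$.

**Theorem 1.** For every $n$ there is a statistic $\hat\Gamma\in[0,1]$, depending only on the indicators $\mathbf 1\{s_j\in B_i\}$, with the following property. For every $\mathcal Z$, $B$ and $\mu$, with probability at least $1-e^{-\sqrt n}$,
$$\Gamma\le\hat\Gamma\le\Gamma+\frac C{\log^*n}.\tag{2}$$
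Consequently, if $\mathcal A$ is $(B,\bar\epsilon)$ ensemble robust, then with probability at least $1-\delta-e^{-\sqrt n}$ over $\mathbf s$ and $h=\mathcal A_{\mathbf s}$,
$$|\mathcal L(h)-\ell_{\rm emp}(h)|\le M\hat\Gamma+(1-\hat\Gamma)\min\{M,\bar\epsilon/\delta\}.\tag{3}$$

The point of (2) is its uniformity. The dimension, the perturbation sets and the distribution may all vary with $n$, so that $\Gamma$ need not tend to zero. The sensitivity term in (3) also improves on (1), since $\min\{M,\bar\epsilon/\delta\}\le\sqrt{M\bar\epsilon/\delta}$.

The proof conditions on an initial block of $(1-O(1/\log^*n))n$ training points. The system $B$ may therefore be learned from that block, for example by clustering. Combining (2) with Proposition 1(a) gives a guarantee for adversarial training.

**Corollary 1.** With probability at least $1-e^{-\sqrt n}$, all hypotheses satisfy
$$\mathcal L(h)\le\ell_{\rm adv}(h)+\hat\Gamma\,\sup_z\ell(h,z).$$
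On the same event, no number below $\hat\Gamma-C/\log^*n$ can replace $\hat\Gamma$ for all bounded losses.

For partitions, a sum over the occupied cells does much better than (2).

**Theorem 2.** For every $\tau,\delta\in(0,1)$ there is a function $\hat\Gamma_\tau\in[0,1]$ of the nonzero cell counts such that, for every finite or countable partition and every $\mu$, with probability at least $1-\delta$,
$$\Gamma\le\hat\Gamma_\tau\le(1+\tau)\Gamma+e^{C/\tau^2}\sqrt{\frac{\ln(4/\delta)}n}.$$
In particular, (3) holds with $\hat\Gamma_\tau$ in place of $\hat\Gamma$, with probability at least $1-2\delta$.

The number of cells does not appear. For large $n$, taking $\tau$ to be a suitable multiple of $1/\sqrt{\ln n}$ gives
$$\hat\Gamma_\tau\le\Big(1+\frac C{\sqrt{\ln n}}\Big)\Gamma+n^{-0.49}\sqrt{\ln(4/\delta)}.\tag{4}$$
An excess of order $1/\sqrt{\ln n}$ is unavoidable.

**Theorem 3.** Let $n$ be sufficiently large, and let the partition have at least $2n$ nonempty cells. Suppose a statistic $\tilde\Gamma$, possibly randomized, satisfies $\mathbb P(\tilde\Gamma\ge\Gamma)\ge3/4$ for every $\mu$. Then for some $\mu$,
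$$\mathbb P\big(\tilde\Gamma\ge\Gamma+c/\sqrt{\ln n}\big)\ge1/2.$$

Our optimality claims concern remainders valid for all losses in $[0,M]$. Kawaguchi et al. and Than et al. also give variants involving the population loss of $h$ in each cell, and these use additional information.

## 5 Examples

### 5.1 Partitions

Let $\mu$ be uniform over $K=n$ cells, and fix $\delta$. The counts are asymptotically Poisson with mean $1$, and $\Gamma\to1/e$.

| Bound | Limit of remainder$/M$ |
|---|---|
| Xu and Mannor (2012) | $\sqrt{2\ln2}\approx1.18$ |
| Kawaguchi et al. (2022, Theorem 1) | $\infty$ |
| Cohen et al. (2020, Theorem 2.1) | $\mathbb E\sqrt{{\rm Poi}(1)}\approx0.77$ |
| Theorem 1, or (4) | $1/e\approx0.37$ |

For $K\sim\sqrt n$ equally likely cells, the bound of Cohen et al. is asymptotic to $\sqrt{K/n}$. The bound (4) is asymptotic to the true value $\sqrt{K/(2\pi n)}$.

### 5.2 Overlapping Sets

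Let $\mu$ be uniform on $\{0,1\}^d$, with $10\mid d$, and let $B(s)$ be the Hamming ball of radius $0.6d$. Hoeffding's inequality gives $\Gamma\le e^{-d/50}$.

A partition that uses only these perturbations has cells of diameter at most $0.6d$. By Kleitman (1966), a subset of the cube of diameter at most $2t<d$ has at most $\sum_{i\le t}\binom di$ points. Each cell thus has mass at most $e^{-2d/25}$, and the partition has deficiency at least $1-ne^{-2d/25}$. For $d\to\infty$ and $n=e^{o(d)}\to\infty$, the remainder in Theorem 1 tends to $0$. Every valid remainder for such a partition is at least $M-o(M)$.

## 6 Conclusions

The training set asymptotically determines the worst gap between population loss and adversarial training loss, whatever the geometry. For partitions, the optimal uniform accuracy has order $1/\sqrt{\ln n}$.

For general sets, Theorem 1 is an information-theoretic result: its estimator takes exponential time, and its rate is too slow for numerical use. Section 7 gives a cheap but inexact substitute. It remains open where the best general rate lies between $1/\sqrt{\ln n}$ and $1/\log^*n$.

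# Supplementary material

We repeatedly use McDiarmid's inequality. Suppose a function of $N$ independent variables changes by at most $b$ when one variable changes. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Nb^2))$.

## 7 Understanding the Deficiency via Flows

**Proof of Proposition 1.** Build a network with an arc of capacity $1/n$ from the source to each $i\in[n]$. For each atom $E$ of the finite algebra generated by the $B_i$, add an arc of capacity $\mu(E)$ from $E$ to the sink. Join $i$ to $E$ with infinite capacity if $E\subseteq B_i$. The minimum cut is $\min_I(1-|I|/n+\mu(B_I))=1-\Gamma$.

Spread a maximum flow within each atom in proportion to $\mu$. This gives measures $\nu_i$ concentrated on $B_i$, not depending on $h$, with
$$\nu_i(\mathcal Z)\le\frac1n,\qquad\sum_i\nu_i\le\mu,\qquad\sum_i\nu_i(\mathcal Z)=1-\Gamma.$$

(a) We have $\mathcal L(h)\le\sum_i\int\ell(h,\cdot)\,d\nu_i+M\Gamma\le\ell_{\rm adv}(h)+M\Gamma$. For a maximizing $I$, the loss $M\mathbf 1\{z\notin B_I\}$ has $\mathcal L=M(1-\mu(B_I))$ and $\ell_{\rm adv}\le M(1-|I|/n)$. This forces equality.

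(b) The unmatched parts of $\mu$ and of the empirical measure each have mass $\Gamma$, so each contributes a loss in $[0,M\Gamma]$. Hence
$$|\mathcal L(h)-\ell_{\rm emp}(h)|\le M\Gamma+\sum_i\int|\ell(h,z)-\ell(h,s_i)|\,\nu_i(dz).$$
The sum is at most $(1-\Gamma)M$, and its expectation over $\mathcal A$ is at most $(1-\Gamma)\bar\epsilon$. Apply Markov's inequality.

(c) Let $O$ be the union of the cells with $n_k/n>p_k$. Draw $t=\min\{M,\bar\epsilon/\delta\}$ with probability $\delta$, and $t=0$ otherwise. On $O$, set the loss to $0$ at training points and $t$ elsewhere. Off $O$, set it to $M-t$ at training points and $M$ elsewhere. The oscillation in each cell is at most $t$, and $\mathbb Et\le\bar\epsilon$. The gap equals $M\Gamma+(1-\Gamma)t$. ∎

Standard symmetrization gives an efficiently computable, though inexact, upper bound on $\Gamma$.

**Proposition 2.** Let $n$ be even. Join $i\le n/2$ to $j>n/2$ when $s_j\in B_i$, and let $\nu$ be the size of a maximum matching. With probability at least $1-\delta$,
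$$\Gamma\le1-\frac{2\nu}n+3\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*Proof.* Since $\mu(B_{I\cup I'})\ge\frac12(\mu(B_I)+\mu(B_{I'}))$, the deficiency is at most the average of the deficiencies of the two half-samples. By the defect form of Hall's theorem, $1-2\nu/n$ is the deficiency of the first half with $\mu$ replaced by the empirical measure of the second half. Jensen's inequality gives $\mathbb E\Gamma\le\mathbb E(1-2\nu/n)$. Replacing one point changes $\Gamma+2\nu/n$ by at most $3/n$, so McDiarmid's inequality applies. ∎

## 8 Technical Lemmas

Write $\alpha(G)$ for the independence number of a graph and $\mathcal N(\cdot)$ for neighborhoods. A *$\theta$-sample* of a finite set keeps each element independently with probability $\theta$. Throughout Sections 8 and 9,
$$r\ge2\text{ is an integer},\qquad\eta=1/r,\qquad\theta=\eta^3/4.$$
The goal is Lemma 4, which estimates $\alpha(G)$ for an arbitrary bipartite graph from a small sample of one side.

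**Lemma 1 (Local expansion).** Let $\Delta\ge2$ be an integer and $R=(\Delta r)^2$. There is a function $\beta$ on bipartite graphs of maximum degree at most $\Delta$ such that every such graph $H$ satisfies
$$\Big|\alpha(H)-\sum_{F\subseteq V(H)}\beta(H[F])\Big|\le\eta|V(H)|.$$
Moreover, $|\beta(H[F])|\le\Delta|F|2^{|F|}$, and $\beta(H[F])=0$ unless $H[F]$ is connected and $1\le|F|\le\Delta^{R+1}$.

*Proof.* On $[0,1]^{V(H)}$ consider the concave function
$$\Phi(x)=\sum_vx_v-\sum_{uv\in E(H)}(x_u+x_v-1)_+.$$
Indicators of independent sets give $\max\Phi\ge\alpha(H)$. Conversely, draw $t$ uniformly from $[0,1]$. Select the left vertices with $x_u>t$ and the right vertices with $x_v>1-t$. The number of selected vertices minus the number of edges between them has mean $\Phi(x)$ and never exceeds $\alpha(H)$. Thus $\max\Phi=\alpha(H)$.

Run projected supergradient ascent from $x^1=0$ with step $\gamma=1/(\Delta\sqrt R)$. Use the supergradient with coordinates $1-\#\{u\sim v:x_u+x_v>1\}$, each at most $\Delta$ in absolute value. Telescoping the squared distance to a maximizer shows that the average $\bar x$ of $x^1,\dots,x^R$ satisfies
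$$0\le\alpha(H)-\Phi(\bar x)\le\Big(\frac1{2\gamma R}+\frac{\gamma\Delta^2}2\Big)|V(H)|=\eta|V(H)|.$$

Now $\Phi(\bar x)=\sum_vf(v,H)$, where $f(v,H)=\bar x_v-\frac12\sum_{u\sim v}(\bar x_u+\bar x_v-1)_+$. This number depends only on the radius-$R$ ball around $v$, and $|f|\le\Delta$. For $v\in F$ put
$$\beta_v(F)=\sum_{F':\,v\in F'\subseteq F}(-1)^{|F\setminus F'|}f(v,H[F']).$$
Möbius inversion gives $f(v,H)=\sum_{F\ni v}\beta_v(F)$. If some $u\in F$ is at distance greater than $R$ from $v$ in $H[F]$, the terms cancel in pairs on adding or removing $u$. So $\beta(H[F])=\sum_{v\in F}\beta_v(F)$ has the stated properties. ∎

**Lemma 2 (Testing emptiness).** For every integer $J\ge1$ there is a function $g$ on the nonnegative integers, with $|g|\le2^J$ and $g(j)=0$ for $j\ge J$, such that for all integers $b\ge0$,
$$\big|\mathbb E\,g({\rm Bin}(b,\theta))-\mathbf 1\{b=0\}\big|\le e^{-\theta J/8}(1+\theta/2)^{-b}.$$

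*Proof.* Put $q=1-\theta$ and $\kappa=\theta/2$. Define $g$ by
$$\sum_jg(j)x^j=\kappa\sum_{i=0}^{J-1}(1-\kappa-qx/2)^i.$$
The support and size bounds follow at once. With $\zeta=1/(1-qz)$ we have $\sum_b\binom bj\theta^jq^{b-j}z^b=\zeta(\theta z\zeta)^j$ and $\kappa+q\theta z\zeta/2=\kappa\zeta$. Therefore
$$\sum_bz^b\,\mathbb E\,g({\rm Bin}(b,\theta))=1-(1-\kappa\zeta)^J.$$
For $|z|\le1+\kappa$ we have $|qz|\le1-\kappa$. It follows that $\operatorname{Re}\zeta\ge1/2$ and $\operatorname{Re}\zeta\ge\kappa|\zeta|^2$, so
$$|1-\kappa\zeta|^2\le1-\kappa\operatorname{Re}\zeta\le1-\theta/4.$$
Apply Cauchy's coefficient estimate on $|z|=1+\kappa$. ∎

**Lemma 3 (Bounded degrees on one side).** Let $d\ge1/(\eta\theta)$ be an integer. Let $G$ be bipartite with sides $X,Y$ of size at most $N$, and suppose all degrees in $Y$ are at most $d$. Given a $\theta$-sample $S$ of $Y$, there is an estimator $\hat\alpha$, computed from $G[X\cup S]$, $d$ and $r$, with
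$$\mathbb P(|\hat\alpha-\alpha(G)|>5\eta N)\le2e^{-N/A(d)},\qquad A(d)=\exp\exp(d^{C_1}),$$
where $C_1$ is an absolute constant.

*Proof.* Put $\Delta=dr$, $R=(\Delta r)^2$ and $k=2\Delta^{R+2}$. Then $\max\{\Delta,1/\eta,1/\theta\}\le k\le\exp(d^C)$.

*Expansion.* At most $\eta N$ vertices of $X$ have degree above $\Delta$. Delete them to obtain $H$. By Lemma 1, $\sum_{F\subseteq V(H)}\beta(G[F])$ is within $3\eta N$ of $\alpha(G)$.

For $U\subseteq X\cup Y$ let $\partial U=\mathcal N(U\cap X)\setminus U$. Define $w(U)$ from $G[U]$ alone, as follows. If $G[U]$ has a vertex of degree above $\Delta$, set $w(U)=0$. Otherwise, sum $\beta(G[F])$ over those $F\subseteq U$ for which $U\subseteq F\cup\mathcal N(F\cap X)$. Grouping the sets $F\subseteq V(H)$ by their closure $F\cup\mathcal N(F\cap X)$ gives
$$\sum_{F\subseteq V(H)}\beta(G[F])=\sum_Uw(U)\mathbf 1\{\partial U=\emptyset\}.\tag{5}$$
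Indeed, when $\partial U=\emptyset$, the vertices of $U\cap X$ have the same degrees in $G[U]$ as in $G$. Also $w(U)=0$ unless $U$ is connected with $1\le|U|\le k$, and $|w(U)|\le16^k$.

*Estimator.* Take $g$ from Lemma 2 with $J=C_2k^3$, where $C_2$ is a large integer constant. Set
$$\hat\alpha=\sum_{U\subseteq X\cup S}w(U)\,\theta^{-|U\cap Y|}\,g(|S\cap\partial U|).$$
We use one counting fact. In any graph, a given vertex lies in at most $(D+1)^{2k}$ connected sets that consist of at most $k$ vertices, all of degree at most $D$. This holds because each such set is the range of a lazy walk of $2k$ steps from that vertex.

*Bias.* The sets $U\cap Y$ and $\partial U$ are disjoint, so
$$\mathbb E\hat\alpha=\sum_Uw(U)\,\mathbb E\,g({\rm Bin}(|\partial U|,\theta)).$$
If $|U|\le k$ and $|\partial U|=b$, every vertex of $U$ has degree at most $b+k$ in $G$. Hence $\mathbb E\hat\alpha$ differs from (5) by at most
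$$2N\,16^ke^{-\theta J/8}\sum_{b\ge0}(b+k+1)^{2k}(1+\theta/2)^{-b}\le Nk^{Ck}e^{-C_2k^2/8}\le\eta N.$$
To sum the series we used $(b+k+1)^{2k}\le(k+1)^{2k}(2k)!\binom{b+2k}{2k}$ and $1/\theta\le k$.

*Concentration.* Compare the samples $S$ and $S\setminus\{y\}$, where $y\in S$. If the term of $U$ changes, then $U\subseteq X\cup S$, $y\in U\cup\partial U$ and $|S\cap\partial U|\le J$. So $U\cup\{y\}$ is a connected set of at most $k+1$ vertices, all of degree at most $J+k$ in $G[X\cup S]$.

At most $2(J+k+1)^{2k+2}$ terms therefore change, and each is bounded by $16^k\theta^{-k}2^J$. Thus $\hat\alpha$ changes by at most $e^{Ck^3}$. McDiarmid's inequality gives
$$\mathbb P(|\hat\alpha-\mathbb E\hat\alpha|>\eta N)\le2\exp(-2\eta^2Ne^{-2Ck^3})\le2e^{-N/A(d)}.\qquad∎$$

To remove the degree restriction, we approximately cover a maximum independent set by a subgraph of the kind in Lemma 3. There are too many candidates for a direct union bound. We therefore use several scales and test only one refinement of each candidate from the preceding scale.

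**Lemma 4 (Arbitrary bipartite graphs).** Suppose $\log^*N\ge C_3r$, for a suitable absolute constant $C_3$. Let $G$ be bipartite with $|X|=|Y|=N$, and let $S,S'$ be independent $\theta$-samples of $Y$. There is an estimator, computed from $r$, $S$, $S'$ and $G[X\cup S\cup S']$, that is within $10\eta N$ of $\alpha(G)$ with probability at least $1-e^{-N^{2/3}}$.

*Proof.* Define $d_1>\dots>d_r$ by
$$d_r=\lceil C(\eta\theta)^{-4}\rceil,\qquad d_{j-1}=\lceil4A(d_j)^2\rceil.$$
Since $d_{j-1}\ge d_j^2$, a large enough $C$ ensures $\sum_{i\le j}\ln(ed_i)/d_i\le d_j^{-1/2}$ for every $j$. Each step of the recursion adds a bounded amount to $\log^*$, so $\log^*A(d_1)=O(r)$.

*Containers.* A level-$j$ *fingerprint* is a tuple $(T_1,\dots,T_j)$ of subsets of $Y$ with $|T_i|\le N/d_i$. There is one fingerprint of level $0$. For $j\ge1$ there are at most $\prod_{i\le j}(ed_i)^{N/d_i}\le e^{N/\sqrt{d_j}}$. Starting from $X_0=X$ and $Y_0=Y$, a fingerprint defines
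$$X_i=X_{i-1}\setminus\mathcal N(T_i),\qquad Y_i=\{y\in Y_{i-1}:|\mathcal N(y)\cap X_i|\le d_i\}.$$
Its *container* is $G[X_j\cup Y_j]$. If all $T_i\subseteq S$, we can compute $X_j$ and decide which observed vertices lie in $Y_j$.

*Estimator.* For each $j\in[r]$ and each level-$(j-1)$ fingerprint consisting of subsets of $S$:

1. Choose one extension $T_j\subseteq S$, with $|T_j|\le N/d_j$, that maximizes $|X_j|+|S\cap Y_j|/\theta$. Break ties without using $S'$.
2. Apply Lemma 3 to the resulting container, with $d=d_j$ and sample $S'\cap Y_j$.

Return the largest value obtained.

*Good events.* Fix a maximum independent set $I\cup V$ of $G$, with $I\subseteq X$ and $V\subseteq Y$. Consider the inequality
$$\big|\,|S\cap W|/\theta-|W|\,\big|\le\eta N.\tag{6}$$
By Hoeffding's inequality, it holds for $W=Y_j$ and $W=V\setminus Y_j$, for all fingerprints of all levels $j\in[r]$, except with probability
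$$4r\exp\big(N/\sqrt{d_r}-2\eta^2\theta^2N\big)\le4re^{-\eta^2\theta^2N}.$$

Given $S$, the tested containers are fixed. There is one at level $1$, and there are at most $e^{N/\sqrt{d_{j-1}}}\le e^{N/(2A(d_j))}$ at level $j\ge2$. So all applications of Lemma 3 have error at most $5\eta N$, except with probability $2re^{-N/(2A(d_1))}$.

For large $C_3$ the two failure probabilities sum to at most $e^{-N^{2/3}}$. Assume that neither failure occurs.

*Accuracy.* Containers are induced subgraphs, so the output is at most $\alpha(G)+5\eta N$.

For the lower bound, build a level-$r$ fingerprint greedily. At stage $i$, start with $T_i=\emptyset$. While some $y\in S\cap V$ has more than $d_i$ neighbors in $X_{i-1}\setminus\mathcal N(T_i)$, add it to $T_i$. Each addition removes more than $d_i$ vertices, so $|T_i|\le N/d_i$.

Since $T_i\subseteq V$, we have $I\subseteq X_i$. The stopping rule gives $S\cap V\subseteq Y_i$, and then (6) gives $|V\setminus Y_i|\le\eta N$. Hence
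$$\alpha(G[X_i\cup Y_i])\ge\alpha(G)-\eta N\qquad(0\le i\le r).$$

These containers are nested and have at most $2N$ vertices. So for some $j\in[r]$, passing from level $j-1$ to level $j$ removes at most $2\eta N$ vertices. Consider the extension that the estimator chooses for this $(T_1,\dots,T_{j-1})$. By (6), its container has at most $2\eta N$ fewer vertices than the greedy level-$j$ container. It is therefore obtained from $G[X_{j-1}\cup Y_{j-1}]$ by deleting at most $4\eta N$ vertices. Its independence number is at least $\alpha(G)-5\eta N$, and so the output is at least $\alpha(G)-10\eta N$. ∎

## 9 Proof of Theorem 1

For $n$ below an absolute constant, take $\hat\Gamma=1$. Otherwise put
$$r=\lfloor\log^*n/C_3\rfloor\ge2,\qquad n'=n-\lceil\eta n\rceil,\qquad N=r^2n'\ge n.$$
Condition on $s_1,\dots,s_{n'}$, and let $\Gamma'=\max_{I\subseteq[n']}(|I|/n'-\mu(B_I))$. Intersecting $I$ with $[n']$ gives $\Gamma\le\Gamma'+1-n'/n$. Changing the normalization gives $\Gamma'\le\Gamma+1-n'/n$. Thus $|\Gamma-\Gamma'|\le2\eta$.

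Let $y_1,\dots,y_N$ be i.i.d. from $\mu$. Form a bipartite graph $G$ on $X=[n']\times[r^2]$ and $Y=[N]$, joining $(i,a)$ to $j$ when $y_j\in B_i$. A maximum independent set contains all or none of the copies of each $i$. Writing $\mu_N$ for the empirical measure of the $y_j$, we get
$$\frac{\alpha(G)}N-1=\max_{I\subseteq[n']}\Big(\frac{|I|}{n'}-\mu_N(B_I)\Big).$$
By Hoeffding's inequality, this is within $\eta$ of $\Gamma'$ except with probability $2^{n'+1}e^{-2N\eta^2}\le2e^{-n'}$.

We do not have $N$ fresh points, but Lemma 4 reads only those indexed by $S\cup S'$. Draw $S$ and $S'$ first. Since $\mathbb E|S\cup S'|\le2\theta N\le\eta n/2$, Chernoff's bound gives $|S\cup S'|\le n-n'$ except with probability $e^{-\eta n/6}$.

When this holds, use $s_{n'+1},s_{n'+2},\dots$ as the points $y_j$ with $j\in S\cup S'$. Otherwise return $1$. In either case, let all unassigned $y_j$ be fictitious independent draws from $\mu$. The $y_j$ are i.i.d. given $(S,S')$, so $G$ is independent of $(S,S')$ and Lemma 4 applies.

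The output $\hat\alpha$ of that lemma satisfies $|\hat\alpha/N-1-\Gamma|\le13\eta$, except with total probability
$$e^{-N^{2/3}}+2e^{-n'}+e^{-\eta n/6}\le\tfrac12e^{-\sqrt n}.$$
Return $\hat\alpha/N-1+13\eta$, clipped to $[0,1]$. Outside the failure event, this lies in $[\Gamma,\Gamma+26\eta]$.

Finally, let $\hat\Gamma$ be the least median of the returned value over $(S,S')$, given $\mathbf s$. It lies in $[\Gamma,\Gamma+26\eta]$ whenever the conditional failure probability is below $1/2$. By Markov's inequality, that happens with probability at least $1-e^{-\sqrt n}$. This proves (2). The right side of Proposition 1(b) is nondecreasing in $\Gamma$, which gives (3). ∎

## 10 Proof of Theorem 2

Let $P_\lambda$ be Poisson with mean $\lambda$, and put $\psi(\lambda)=\mathbb P(P_\lambda=\lfloor\lambda\rfloor)$. Telescoping gives $\mathbb E(P_\lambda-\lambda)_+=\lambda\psi(\lambda)$. For a sample of size $P_n$, the quantity $\frac1n\sum_k(n_k-np_k)_+$ therefore has mean
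$$\gamma(p)=\sum_kp_k\psi(np_k).$$
Adding a point changes this quantity by at most $1/n$, and $\mathbb E|P_n-n|\le\sqrt n$. Together with McDiarmid's inequality, this shows that with probability at least $1-\delta/2$,
$$|\Gamma-\gamma(p)|\le C\sqrt{\ln(4/\delta)/n}.\tag{7}$$

*Removing the leading term.* The function $\psi$ is continuous, with $\psi'=(\lfloor\lambda\rfloor/\lambda-1)\psi$ off the integers. By Stirling's formula, $\psi\asymp(1+\lambda)^{-1/2}$, and $\psi=(2\pi\lambda)^{-1/2}+O(1/\lambda)$ for $\lambda\ge1$. Put
$$\psi_0(\lambda)=\mathbb E\frac1{\sqrt{2\pi(P_\lambda+1)}}=\frac{\mathbb E\sqrt{P_\lambda}}{\lambda\sqrt{2\pi}},\qquad\rho=\psi-\psi_0.$$
We have $\mathbb E|\sqrt{P_\lambda}-\sqrt\lambda|\le1$ and $|\psi_0'|\le\mathbb E(P_\lambda+1)^{-1}\le\min\{1,1/\lambda\}$. Hence, off the integers,
$$|\rho|+|\rho'|\le C/(1+\lambda).\tag{8}$$

*Approximation.* Fix an integer $m\ge2$, and let $\chi(\lambda)=\min\{1,(2-\lambda/m)_+\}$. The function $e^{\lambda/m}\chi\rho$ also satisfies (8). Substitute $u=e^{-\lambda/m}=\cos^2(t/2)$ to turn it into an even, $2\pi$-periodic Lipschitz function $F(t)$.

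Write $|t|$ for the distance to $2\pi\mathbb Z$. Where $\lambda\le2m$, we have $\lambda\asymp m|t|^2$ and $|d\lambda/dt|\le Cm|t|$. So almost everywhere,
$$|F'(t)|\le\frac{C\sqrt m}{1+\sqrt m|t|}.$$

Let $\mathcal K$ be a Jackson kernel of degree at most $m-1$. It is an even nonnegative trigonometric polynomial with $\int_{-\pi}^\pi\mathcal K=1$ and $\int_{-\pi}^\pi|s|^i\mathcal K(s)\,ds\le Cm^{-i}$ for $i=1,2$. Since $1+\sqrt m|t|\le(1+\sqrt m|t+s|)(1+\sqrt m|s|)$,
$$|F*\mathcal K-F|(t)\le\frac{C\sqrt m}{1+\sqrt m|t|}\int_{-\pi}^\pi|s|(1+\sqrt m|s|)\mathcal K(s)\,ds\le\frac C{\sqrt m(1+\sqrt m|t|)}.$$

Now $F*\mathcal K=Q(u)$ for a polynomial $Q$ of degree less than $m$, with $|Q|\le C$ on $[0,1]$. Expansion in Chebyshev polynomials gives $uQ(u)=\sum_{i=1}^mc_iu^i$ with $\sum_i|c_i|\le e^{Cm}$.

Multiply the last display by $u=e^{-\lambda/m}$. Use $\sqrt m|t|\ge c\sqrt{\min\{\lambda,m\}}$, and bound $(1-\chi)\rho$ by (8). For all $\lambda\ge0$ we obtain
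$$\Big|\sum_ic_ie^{-i\lambda/m}-\rho(\lambda)\Big|\le\frac C{\sqrt{m(1+\lambda)}}\le\frac{C\psi(\lambda)}{\sqrt m}.\tag{9}$$

*Estimator.* Set $a(0)=0$. For $j\ge1$, with $0^0=1$, set
$$a(j)=\sqrt{\frac j{2\pi}}+\sum_{i=1}^mc_i\,j\,(1-i/m)^{j-1},$$
and let $Z=\frac1n\sum_ka(n_k)$. Then $\mathbb Ea(P_\lambda)=\lambda\psi_0(\lambda)+\lambda\sum_ic_ie^{-i\lambda/m}$. By (9), the mean of $Z$ for a sample of size $P_n$ is within $C\gamma(p)/\sqrt m$ of $\gamma(p)$.

For $x\in[0,1]$, the increments $x^j-j(1-x)x^{j-1}$ of $j\mapsto jx^{j-1}$ lie in $[-1,1]$. So adding a point changes $Z$ by at most $e^{Cm}/n$. Apply to $Z$ the argument that gave (7), and combine the result with (7). With probability at least $1-\delta$,
$$|Z-\Gamma|\le\frac{C\,\Gamma}{\sqrt m}+\xi,\qquad\xi=e^{Cm}\sqrt{\ln(4/\delta)/n}.$$

Choose $m=O(\tau^{-2})$ with $C/\sqrt m\le\tau/3$. Let $\hat\Gamma_\tau$ be $(Z+\xi)/(1-\tau/3)$, clipped to $[0,1]$. Then $\Gamma\le\hat\Gamma_\tau\le(1+\tau)\Gamma+3\xi$. The last assertion of the theorem follows from Proposition 1(b). ∎

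## 11 Proof of Theorem 3

We use the corner of $\psi$ at $1$ to construct two priors that the sample cannot distinguish. Since $\psi=e^{-\lambda}$ on $[0,1]$ and $\psi=\lambda e^{-\lambda}$ on $[1,2]$, we have on $[0,\infty)$
$$\psi(\lambda)=\frac{3-\lambda}{2e}+\frac{|\lambda-1|}{2e}+O((\lambda-1)^2).\tag{10}$$

*Moment matching.* Let $m=\lceil2\ln n\rceil$ and $\lambda(t)=\frac12+\frac m{50}\sin^2(t/2)$. Choose $t_0\in(0,\pi)$ with $\lambda(t_0)=1$. Then $\lambda'(t_0)\asymp\sqrt m$, and
$$\lambda(t_0+s/m)-1=\lambda'(t_0)s/m+O(s^2/m).\tag{11}$$

Fix an even real Schwartz function $\phi$ whose transform $\hat\phi(\omega)=\int\phi(s)\cos(\omega s)\,ds$ has compact support, takes values in $[0,1]$, and equals $1$ on $[-1,1]$. Then
$$\int|s|\phi(s)\,ds=\frac1\pi\int\frac{1-\hat\phi(\omega)}{\omega^2}\,d\omega>0.$$
Define a signed measure $\sigma$ on $[\frac12,\frac12+\frac m{50}]$ by
$$\int f\,d\sigma=\int f(\lambda(t_0+s/m))\phi(s)\,ds-f(1).$$
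Its total variation is at most $C$. It annihilates polynomials $f$ of degree at most $m$, because $f\circ\lambda$ is then a trigonometric polynomial of degree at most $m$. By (10) and (11),
$$\int\psi\,d\sigma=\frac{\lambda'(t_0)}{2em}\int|s|\phi(s)\,ds+O(1/m)\ge\frac c{\sqrt m}.$$

Normalize the positive and negative parts of $\sigma$ to probability measures $\pi_1$ and $\pi_0$. Their first $m$ moments agree, and the numbers $\gamma_i=\int\psi\,d\pi_i$ satisfy $\gamma_1-\gamma_0\ge c/\sqrt m$.

*Priors.* Following the change of measure of Wu and Yang (2016), let $\Lambda_i$ have law $\pi_i(d\lambda)/(2\lambda)$, with the remaining mass at $0$. The first $m$ moments of $\Lambda_0$ and $\Lambda_1$ agree. Also $\mathbb E\Lambda_i=1/2$ and $\mathbb E[\Lambda_i\psi(\Lambda_i)]=\gamma_i/2$.

Under prior $i$, draw independent copies $\lambda_1,\dots,\lambda_{2n}$ of $\Lambda_i$. Let $\mu$ put mass $p_k=\lambda_k/\sum_l\lambda_l$ on a fixed point of the $k$th cell, choosing $\mu$ arbitrarily if the sum is zero. Chebyshev's inequality gives
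$$\frac1n\sum_k\lambda_k=1+O_P(\sqrt{m/n}),\qquad\frac1n\sum_k\lambda_k\psi(\lambda_k)=\gamma_i+O_P(\sqrt{m/n}).$$
The map $\lambda\mapsto\lambda\psi(\lambda)$ is $1$-Lipschitz. With (7), this gives
$$\Gamma=\gamma_i+O_P(\sqrt{m/n})\quad\text{under prior }i.\tag{12}$$

*Indistinguishability.* For large $n$ we have $2\Lambda_i\le m/20$. Expand the Poisson probabilities in powers of their mean. Terms of degree at most $m$ cancel, so the laws of ${\rm Poi}(2\Lambda_0)$ and ${\rm Poi}(2\Lambda_1)$ have total variation distance at most
$$\sum_{l>m}\frac{(m/10)^l}{l!}\le\sum_{l>m}(e/10)^l\le e^{-m}.$$
The two laws of the count vector $({\rm Poi}(2\lambda_k))_{k\le2n}$ are thus within $2ne^{-m}\le2/n$.

The total count is at least $n$ with probability $1-o(1)$. In that case, order the counted points at random and keep the first $n$, which gives an i.i.d. sample from $\mu$. So the laws of $\mathbf s$ under the two priors are at distance $o(1)$.

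By the assumption on $\tilde\Gamma$ and (12), the event $\tilde\Gamma\ge\gamma_1-n^{-1/4}$ has probability at least $3/4-o(1)$ under prior $1$. The same then holds under prior $0$, where $\Gamma\le\gamma_0+n^{-1/4}$ with probability $1-o(1)$. Hence $\tilde\Gamma\ge\Gamma+c/\sqrt{\ln n}$ with probability at least $1/2$ under prior $0$, and therefore for some fixed $\mu$. ∎
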